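# THE PRICE OF 1-BIT FEEDBACK IN GENERALIZED LINEAR BANDITS: A SUPERPOLYNOMIAL GAP AND THE NUMBER OF BITS THAT CLOSES IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that receives one bit per pull needs more pulls to find the best arm than a learner that sees the rewards. We study the ratio of the two optimal sample complexities in generalized linear bandits with a $d$-dimensional sufficient statistic, when arms and quantizers are chosen adaptively. Censored Fisher information suggests a ratio of about $d$. We prove that the ratio can be $\exp(\Omega(\sqrt d))$, with three arms and even with $\Omega(\sqrt d)$ bits per pull. More precisely, let $B$ be the Kullback–Leibler radius of the model, and let $1/\kappa$ be the scale up to which Fisher information controls the divergence. The worst-case price of one bit is $d\kappa B$, up to a factor $O(\log\kappa)$, throughout the range $C\le\kappa B\le e^{c\sqrt d}$. We also determine how many bits remove the gap. In every exponential family, $O(d+\log\log\kappa)$ bits per pull bring the price down to 2, and both terms are necessary. For log-concave families, one bit never costs more than $O(d^{3/2})$.

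**Keywords:** generalized linear bandits, best-arm identification, quantization, reverse data processing, forbidden intersections.

## 1 INTRODUCTION

In a generalized linear bandit, arm $k$ produces a latent reward $Y_k$ from an exponential family with natural parameter $V_k\theta^*\in\mathbb R^d$. Anonymous (2027) studies best arm identification (BAI) in this model when each pull reveals only whether $Y_k$ exceeds a fixed threshold. That work measures the loss through the censored Fisher information and leaves open the joint optimization of quantizers and arms. Once this optimization is allowed, any remaining loss is due to the bit budget alone. We ask: *How large can this loss be, and how many bits per pull remove it?*

There is a natural guess. The Fisher matrix of one bit has rank one, so about $d$ bits should replace one full observation. We show that this guess holds for nearby alternatives but can be wrong by a superpolynomial factor for BAI. To stop, the learner must reject every alternative. A full observation can give very strong evidence against a typical alternative, while no binary question yields more than $O(1/d)$ nats.

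### 1.1 Related Work

#### 1.1.1 Best Arm Identification in Generalized Linear Bandits

Kazerouni & Wein (2021) give a gap-based algorithm for observed rewards, which Anonymous (2027) adapts to thresholded rewards. Our hardness measure and algorithm follow the standard approach of Chernoff (1959) and Garivier & Kaufmann (2016). Our contribution is the comparison of this hardness across bit budgets.

#### 1.1.2 Communication-Constrained and Quantized Bandits

For scalar rewards, few bits are known to cost little (Vial et al., 2020; Hanna et al., 2022; Lau et al., 2026). Under a variance bound alone, a logarithmic penalty is necessary and essentially sufficient, both for mean estimation (Lau & Scarlett, 2026) and for BAI (Luong et al., 2026). Our dyadic shells are a vector form of the geometric regions used by Lau & Scarlett.

#### 1.1.3 Quantized Estimation and Testing

Shah et al. (2025) compute the censored Fisher matrix. Barnes et al. (2020) bound the trace of the Fisher matrix of a $b$-bit message, which gives losses such as $d/b$. For two simple hypotheses, one bit costs at most a logarithmic factor (Bhatt et al., 2021; Pensia et al., 2023; Kazemi et al., 2025). For $M$ hypotheses, Pensia et al. (2023) prove an $\Omega(M)$ lower bound. This need not be superlinear in the dimension, since $M$ hypotheses can span a family of dimension $M-1$. We know of no earlier lower bound superpolynomial in $d$.

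Our construction uses a nonnegative low-rank matrix built from a squared inner product, as in Fiorini et al. (2015). Its analysis combines the theorem of Frankl & Rödl (1987) with a spectral and hypercontractive argument in the spirit of Klartag & Regev (2011).

### 1.2 Our Contributions and Paper Outline

- **The worst-case price of one bit.** The price is always $O(d(1+\kappa B)\log 2\kappa)$. An Ising-type instance matches this bound up to the logarithm until $\kappa B$ reaches $e^{c\sqrt d}$ (Theorem 5).
- **The number of bits needed.** In every family, $d\log_2(1/\varepsilon)+O(d)+\log_2\log(2\kappa/\varepsilon)$ bits give price at most $1/(1-\varepsilon)$. The terms $d\log_2(1/\varepsilon)$ and $\log_2\log\kappa$ are each necessary (Theorem 6).
- **Log-concave families.** Here the worst-case price of one bit is between $d$ and $O(d^{3/2})$, whatever the radius (Theorem 7).

Section 2 sets up the problem, Section 3 gives the algorithm, and Section 4 states the guarantees. Section 5 describes the hard instance and Section 6 concludes. The proofs are in the appendix.

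## 2 PROBLEM SETUP

Let $P_\eta$ have density $h(y)\exp(\langle\eta,T(y)\rangle-\phi(\eta))$ on $\mathcal Y$, where $T(y)\in\mathbb R^d$. Under $\theta\in\Theta\subset\mathbb R^m$, arm $k\in[K]$ has law $P_{V_k\theta}$ and mean reward $e_1^\top\nabla\phi(V_k\theta)$. The matrices $V_k\in\mathbb R^{d\times m}$ are known. Throughout, $c$ and $C$ denote positive absolute constants.

**Assumption 1.** The family is minimal, $\Theta$ is compact, and each $V_k\Theta$ lies in the interior $\mathcal N$ of the natural parameter space. No arm is optimal on all of $\Theta$. The true parameter $\theta^*$ has a unique best arm $a^*$.

At round $t$ the learner uses its history to choose an arm $a_t$ and a measurable quantizer $Q_t:\mathcal Y\to[2^b]$. It observes $G_t=Q_t(Y_t)$ for a fresh reward $Y_t$. Fixed thresholds are a special case of $b=1$, and $b=\infty$ means that $Y_t$ is observed. A strategy with stopping time $\tau$ is *$\delta$-correct* if, under every $\theta\in\Theta$, it stops with a suboptimal arm with probability at most $\delta$.

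Write $D_k(\theta,\lambda)=\mathrm{KL}(P_{V_k\theta}\|P_{V_k\lambda})$, and write $D_k^Q(\theta,\lambda)$ for the divergence after applying $Q$. Let $\mathrm{Alt}(a)$ be the closure of the set of $\lambda\in\Theta$ under which arm $a$ is suboptimal.

**Definition 2.** For $\theta$ with best arm $a$, define the hardness $\mathcal H_b(\theta)$ by
$$
\frac1{\mathcal H_b(\theta)}=\sup_\nu\min_{\lambda\in\mathrm{Alt}(a)}\mathbb E_{(k,Q)\sim\nu}D_k^Q(\theta,\lambda)=\min_\pi\sup_{k,Q}\int D_k^Q(\theta,\lambda)\,\pi(d\lambda).\tag{1}
$$
Here $\nu$ ranges over finitely supported distributions on arm–quantizer pairs, and $\pi$ ranges over distributions on $\mathrm{Alt}(a)$. The *price of $b$ bits* is
$$\Pi_b=\mathcal H_b(\theta^*)/\mathcal H_\infty(\theta^*).$$

The two forms in (1) agree by the minimax theorem (Fan, 1953), because $\mathrm{Alt}(a)$ is compact and $D_k^Q$ is continuous in $\lambda$.

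**Definition 3.** The *radius* is $B=\max_{k,\lambda\in\Theta}D_k(\theta^*,\lambda)$. Let $X_k=T(Y_k)-\mathbb ET(Y_k)$ under $\theta^*$. The *tail constant* is the least $\kappa\ge1$ such that, for all $k$ and $v\in\mathbb R^d$,
$$
\operatorname{Var}\langle v,X_k\rangle\le1/\kappa\quad\Longrightarrow\quad\log\mathbb Ee^{\langle v,X_k\rangle}\le\operatorname{Var}\langle v,X_k\rangle.\tag{2}
$$

Taylor's theorem shows that $\kappa$ is always finite. It equals 1 for Gaussian location families and has order $1/\rho$ for Bernoulli arms with small mean $\rho$.

## 3 THE PROPOSED ALGORITHM

The algorithm alternates between a short exploration phase and an attempt to certify its estimate. Let $A_1,A_2,\dots$ enumerate the rational boxes of $\mathbb R^d$. Let $p_\lambda(G_s)$ denote the likelihood of the message $G_s$ under $\lambda$, given $(a_s,Q_s)$.

**Algorithm 1** EXPLORE-CERTIFY

**Require:** bit budget $b$ and confidence $\delta$.

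For epochs $r=1,2,\dots$, set $L=\log(1/\delta)+r$ and $N=\lceil L^{1/3}\rceil$, and do the following with fresh samples.

1. For each arm $k$ and each $i\le N$, ask $N$ times whether $T(Y_k)\in A_i$. Let $\hat p_{k,i}$ be the observed frequency.
2. Choose $\hat\theta\in\Theta$ minimizing $\sum_{k}\sum_{i\le N}2^{-i}|P_{V_k\theta}(T\in A_i)-\hat p_{k,i}|$. Let $\hat a$ be a best arm of $\hat\theta$.
3. Choose $\nu$ within $1/L$ of the supremum in (1) at $(\hat\theta,\hat a)$.
4. For at most $\min\{L^2,2L\mathcal H_b(\hat\theta)\}$ rounds, draw $(a_s,Q_s)\sim\nu$ and observe $G_s$. Return $\hat a$ as soon as
$$\min_{\lambda\in\mathrm{Alt}(\hat a)}\sum_s\log\frac{p_{\hat\theta}(G_s)}{p_\lambda(G_s)}\ge L.$$

## 4 THEORETICAL GUARANTEES

The first statement shows that $\Pi_b$ is the ratio of the optimal sample complexities as $\delta\to0$.

**Proposition 4 (Optimality).** *Let $1\le b\le\infty$. For $\delta<1/2$, every $\delta$-correct strategy has $\mathbb E\tau\ge\mathcal H_b(\theta^*)\log\frac1{2.4\delta}$. Algorithm 1 is $\delta$-correct and satisfies $\limsup_{\delta\to0}\mathbb E\tau/\log(1/\delta)\le\mathcal H_b(\theta^*)$.*

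**Theorem 5 (The price of one bit).**

*(a) Every instance satisfies*
$$\Pi_1\le C\log(2\kappa)\,\min\{d(1+\kappa B),\ 48^d\}.$$

*(b) Let $d\ge C$, $\kappa_0\ge C$ and $C\le\kappa_0B_0\le e^{c\sqrt d}$. There is a three-armed instance with finite $\mathcal Y$, convex $\Theta$, $\kappa\le\kappa_0$ and $B\le B_0$ such that*
$$\Pi_b\ge c\,2^{-b}\,d\,\kappa_0B_0\qquad\text{for every }b\ge1.$$
*In particular, the price can be $e^{\Omega(\sqrt d)}$ for all $b$ up to a constant multiple of $\sqrt d$.*

Two cases of (b) are worth separating.

- With constant $\kappa_0$, a one-bit design keeps a $c/d$ fraction of each arm's Fisher information in every direction (let $v\to0$ in Lemma 8). The price can nevertheless be $e^{\Omega(\sqrt d)}$.
- With $B_0\le1$, no pull carries more than one nat. The worst-case price is then linear in $\kappa_0$ over the stated range, whereas for $d=1$ it is at most logarithmic.

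**Theorem 6 (The number of bits).**

*(a) For $0<\varepsilon\le1/2$, every instance has $\Pi_b\le1/(1-\varepsilon)$ as soon as*
$$b\ge d\log_2(24/\varepsilon)+\log_2\log(2\kappa/\varepsilon)+C.$$

*(b) For $\kappa_0\ge C$, the supremum of $\Pi_b$ over $d$-dimensional instances with $\kappa\le\kappa_0$ is at least*
$$\max\Big\{\frac1{1-2^{-b/d}},\ c\,2^{-b}\log\kappa_0\Big\}.$$

Thus $\Theta(d+\log\log\kappa_0)$ bits per pull are necessary and sufficient to guarantee price at most 2.

**Theorem 7 (Log-concave families).** *If $T(Y)$ has a log-concave density on $\mathbb R^d$, then $\kappa\le C$ and*
$$\Pi_1\le Cd\min\{1+B,\sqrt d\}.$$
*The supremum of $\Pi_1$ over such instances is at least $d/\log2$.*

## 5 THE HARD INSTANCE

Let $n$ be odd, $d=1+\binom n2$ and $\mathcal Y=\{0\}\cup\{\pm1\}^n$. This finite set can be identified with a set of real numbers. Put
$$T(y)=\big(\mathbf 1\{y\ne0\},\,(y_iy_j)_{i<j}\big),\qquad P_0=(1-\rho)\delta_0+\rho\,\mathrm{Unif}\{\pm1\}^n.$$
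This is a zero-inflated Ising model whose mean reward is $\Pr(Y\ne0)$. For $z\in\{\pm1\}^n$ define
$$s(z)=\frac{(\sum_iz_i)^2-1}{n-1}\in[0,n+1],\qquad\omega(z)=\frac{e^{-\beta s(z)}}{\mathbb Ee^{-\beta s}},\tag{3}$$
where the expectation is uniform. The alternative indexed by $u\in\{\pm1\}^n$ reweights the cube by $\omega(uy)$, where $uy$ is the coordinatewise product. It pushes $Y$ toward the hyperplane orthogonal to $u$.

A full nonzero observation typically has $s(uY)$ of order one, so it gives about $\beta$ nats against $u$. For large $\beta$, the message "$Y\in A$" gives comparable evidence only if $A$ misses the slice $\{y:|\langle u,y\rangle|=1\}$ entirely. By the Frankl–Rödl theorem, a set that is not exponentially small misses only an exponentially small fraction of these slices. Increasing $\beta$ therefore helps full feedback, while the 1-bit divergence stays at $O(\rho/d)$.

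## 6 CONCLUSION

The cost of quantization in generalized linear bandits is not a local quantity. One bit loses about a factor $d$ against nearby alternatives, but it can lose $e^{\Omega(\sqrt d)}$ in best arm identification, even with optimally adapted quantizers. Log-concavity rules this out. For an arbitrary family, $O(d+\log\log\kappa)$ bits per pull rule it out as well.

## REFERENCES

Anonymous. Best arm identification in generalized linear bandits with 1-bit feedback. Submitted to ICLR, 2027.

L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 21, 2020.

A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy. Information-distilling quantizers. *IEEE Trans. Inf. Theory*, 67, 2021.

H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 30, 1959.

K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci.*, 39, 1953.

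S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*, 62, 2015.

M. Fradelizi. Sections of convex bodies through their centroid. *Arch. Math.*, 69, 1997.

P. Frankl and V. Rödl. Forbidden intersections. *Trans. AMS*, 300, 1987.

A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

O. A. Hanna, L. Yang, and C. Fragouli. Solving multi-arm bandit using a few bits of communication. *AISTATS*, 2022.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

H. Kazemi, A. Pensia, and V. Jog. The sample complexity of distributed simple binary hypothesis testing under information constraints. arXiv:2506.13686, 2025.

A. Kazerouni and L. M. Wein. Best arm identification in generalized linear bandits. *Oper. Res. Lett.*, 49, 2021.

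P. Keevash and E. Long. Frankl–Rödl type theorems for codes and permutations. arXiv:1402.6294, 2014.

B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.

I. Lau and J. Scarlett. Order-optimal sequential 1-bit mean estimation in general tail regimes. arXiv:2604.07796, 2026.

I. Lau, D. McMorrow, K. Jamieson, and J. Scarlett. Batched stochastic linear bandits with 1-bit communication constraints. arXiv:2605.30976, 2026.

K. Luong, D. T. Son, H. Ta, H. T. Tran, and T. Q. Dam. Nearly optimal fixed-confidence best-arm identification with 1-bit feedback. arXiv:2610.02771, 2026.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. Pensia, V. Jog, and P.-L. Loh. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. arXiv:2206.02765, 2023.

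J. Shah, M. Cardone, C. Rush, and A. Dytso. Generalized linear models with 1-bit measurements: Asymptotics of the maximum likelihood estimator. *ICASSP*, 2025.

D. Vial, S. Shakkottai, and R. Srikant. One-bit feedback is sufficient for upper confidence bound policies. arXiv:2012.02876, 2020.

## A DETAILED THEORETICAL ANALYSIS

Fix an arm $k$, with law $P$ and centered statistic $X$ under $\theta^*$. Put
$$\Lambda(v)=\log\mathbb Ee^{\langle v,X\rangle},\qquad g_v(x)=\langle v,x\rangle-\Lambda(v),\qquad\psi(x)=e^x-1-x.$$
For $v=V_k(\lambda-\theta^*)$, the law of the arm under $\lambda$ is $e^{g_v(X)}P$. Hence $D_k(\theta^*,\lambda)=\Lambda(v)=\mathbb E\psi(g_v(X))$. We abbreviate $g=g_v(X)$ and write $D^Q(v)$ for the quantized divergence.

For an event $A$ of positive probability, let $p=P(A)$ and $q=\mathbb E[e^g\mathbf 1_A]$. Define its *loss* by
$$\mathcal L_v(A)=p\big(\log\mathbb E[e^g\mid A]-\mathbb E[g\mid A]\big).$$
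Summing over the cells of $Q$ gives
$$D^Q(v)=\sum_Ap\,\psi\big(\log\tfrac qp\big),\qquad\Lambda(v)-D^Q(v)=\sum_A\mathcal L_v(A).\tag{4}$$
All terms in (4) are nonnegative. We also use the elementary bounds
$$\psi(x)\ge\tfrac13\min\{x^2,|x|\},\qquad p\,\psi\big(\log\tfrac qp\big)\le\frac{(q-p)^2}p\ \text{ if }q\ge\tfrac p2.\tag{5}$$

By the second form of (1), $\Pi_b\le1/\alpha$ holds if, for each arm and each $\pi$, some $b$-bit quantizer has $\int D^Qd\pi\ge\alpha\int\Lambda\,d\pi$. A random quantizer satisfying this in expectation is enough.

### A.1 One-Bit Upper Bound

Let $\bar d=d+1$ and $\tilde X=(1,\operatorname{Cov}(X)^{-1/2}X)$, so that $\mathbb E\tilde X\tilde X^\top=I_{\bar d}$. For $v\ne0$, put $a^2=\mathbb Eg^2$ and $\hat g=g/a$. Then $\hat g=\langle w,\tilde X\rangle$ for a unit vector $w$. Let $J=\lceil\log_4(256\kappa)\rceil$ and define the shells
$$S_0=\{|\tilde X|^2\le\bar d\},\qquad S_j=\{4^{j-1}\bar d<|\tilde X|^2\le4^j\bar d\}\quad(1\le j\le J).$$

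**Lemma 8.** *Draw $j$ uniformly from $\{0,\dots,J\}$ and $\xi\sim N(0,I_{\bar d})$. Let $Q$ be the indicator of $S_j\cap\{\langle\xi,\tilde X\rangle\ge0\}$. Then, for every $v$ with $\Lambda(v)<\infty$,*
$$\mathbb E_QD^Q(v)\ge\frac{c\,\min\{\Lambda(v),1/\kappa\}}{d\log(2\kappa)}.$$

*Proof.* Let $p_j=P(S_j)$ and $m_j=\mathbb E[\mathbf 1_{S_j}\min\{a\hat g^2,|\hat g|\}]$. Fix $j$ with $p_j>0$, and let $\Delta=\mathbb E[(e^g-1)Q]$, which is a function of $\xi$. The classical Gaussian arcsine formula gives
$$\mathbb E_\xi\big[\Delta\operatorname{sign}\langle\xi,w\rangle\big]=\frac1\pi\mathbb E\Big[\mathbf 1_{S_j}(e^g-1)\arcsin\frac{\hat g}{|\tilde X|}\Big].$$
The two factors in the integrand have the same sign. Using $|\arcsin x|\ge|x|$ and $|e^g-1|\ge\frac12\min\{|g|,1\}$, we obtain
$$\mathbb E_\xi|\Delta|\ge\delta_j:=\frac{m_j}{2\pi\,2^j\sqrt{\bar d}}.$$
Moreover $\delta_j\le p_j$, since $|\hat g|\le|\tilde X|$.

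The binary divergence satisfies $\mathrm{kl}(p,q)\ge(p-q)^2/(2\max\{p,q\})$. Thus $D^Q(v)\ge\Delta^2/(2p_j+2|\Delta|)$, which is convex and increasing in $|\Delta|$. Jensen's inequality gives
$$\mathbb E_\xi D^Q(v)\ge\frac{\delta_j^2}{4p_j}=\frac{m_j^2}{16\pi^2\bar d\,4^jp_j}.$$
We have $\sum_j4^jp_j\le1+4\mathbb E|\tilde X|^2/\bar d=5$. By Cauchy–Schwarz and Lemma 12(i),
$$\mathbb E_QD^Q(v)\ge\frac{(\sum_jm_j)^2}{80\pi^2\bar d(J+1)}\ge\frac{c\min\{a^2,1/\kappa\}}{d\log(2\kappa)}.$$
Finally, if $a^2\le1/\kappa$, then (2) gives $\Lambda(v)\le\operatorname{Var}g\le a^2$. □

When $\Lambda\le B$, we have $\min\{\Lambda,1/\kappa\}\ge\Lambda/(1+\kappa B)$. This proves the first bound in Theorem 5(a).

### A.2 Multi-Bit Upper Bound

**Lemma 9.** *Let $\pi$ be a distribution on a compact set of admissible $v$, and let $0<\varepsilon\le1/2$. Some quantizer with at most $C(24/\varepsilon)^d\log(2\kappa/\varepsilon)$ cells has $\int D^Qd\pi\ge(1-\varepsilon)\int\Lambda\,d\pi$.*

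*Proof.* Let $\bar\Lambda=\int\Lambda\,d\pi$, which we may assume is positive. Set $\gamma=\varepsilon/4$ and $I=1+\lceil2\log_2(1536\kappa/\gamma)\rceil$. The function
$$W(x)=\int\psi(g_v(x))\,\pi(dv)$$
is finite, nonnegative and convex on $\mathbb R^d$, and $\mathbb EW(X)=\bar\Lambda$.

Choose a closed ball containing $X$ with probability at least $1-2^{-I}$. For $0\le j\le I$, let $\Omega_j$ be its intersection with $\{W\le2^j\bar\Lambda\}$, and let $\Omega_{-1}=\emptyset$. These sets are compact and convex.

One cell is $\{X\notin\Omega_I\}$. It has probability at most $2^{1-I}$ by Markov's inequality. By Lemma 12(ii), its $\pi$-averaged loss is at most $\gamma\bar\Lambda$.

Next, use Lemma 13 to split each $\Omega_j\setminus\Omega_{j-1}$ into at most $(6/\gamma)^d$ cells, each contained in a translate $z+\gamma\Omega_j$. On such a cell $A$, write $X=z+\gamma X'$ with $X'\in\Omega_j$. Since $g_v$ is affine, $g_v(X)-\gamma g_v(X')$ is constant on $A$. Therefore
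$$\frac{\mathcal L_v(A)}{P(A)}=\log\mathbb E[e^{\gamma g_v(X')}\mid A]-\gamma\mathbb E[g_v(X')\mid A]\le\mathbb E[\psi(\gamma g_v(X'))\mid A]\le\gamma\,\mathbb E[\psi(g_v(X'))\mid A].$$
The last step uses convexity of $\psi$ and $\psi(0)=0$. Integrating over $v$ gives $\int\mathcal L_v(A)\,d\pi\le\gamma2^j\bar\Lambda P(A)$.

For $j\ge1$, we have $2^j\bar\Lambda\le2W$ on $\Omega_j\setminus\Omega_{j-1}$. These cells, together with those for $j=0$, thus lose at most $\gamma(\bar\Lambda+2\mathbb EW)=3\gamma\bar\Lambda$. The total loss is at most $\varepsilon\bar\Lambda$, and there are at most $1+(I+1)(6/\gamma)^d$ cells. The claim follows from (4). □

This proves Theorem 6(a). For the second bound in Theorem 5(a), take $\varepsilon=1/2$ and let $M$ be the number of cells. Some cell contributes at least $\bar\Lambda/(2M)$ to the $\pi$-average of the first sum in (4). The indicator of that cell retains at least this much, so $\Pi_1\le C\,48^d\log(2\kappa)$.

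### A.3 Log-Concave Upper Bound

Exponential tilts and marginals preserve log-concavity. A centered log-concave variable $Z$ with unit variance satisfies $\mathbb E|Z|^k\le C^kk!$. Hence $\log\mathbb Ee^{tZ}\le t^2$ for $|t|\le c$, and $\kappa\le C$. Theorem 5(a) now gives $\Pi_1\le Cd(1+B)$.

Let $f$ be the density of $X$. A centered log-concave density satisfies $\sup f\le e^df(0)$ (Fradelizi, 1997). With $t=1/(d+1)$, this gives
$$f((1-t)y)\ge f(y)^{1-t}f(0)^t\ge e^{-1}f(y).$$
Since $(1-t)^{-d}\le e$, the density $f_t$ of $(1-t)X$ satisfies $f_t\le e^2f$. Thus $\chi=f_t/(e^2f)$ takes values in $[0,1]$. By convexity of $\Lambda$,
$$\mathbb E\chi(X)=e^{-2},\qquad\mathbb E[\chi(X)e^g]=e^{-2}e^{\Lambda((1-t)v)-\Lambda(v)}\le e^{-2}e^{-t\Lambda(v)}.$$
Let $Q=\mathbf 1\{\chi(X)>U\}$ with $U$ uniform on $[0,1]$. Joint convexity of the divergence, (4) and (5) give
$$\mathbb E_QD^Q(v)\ge e^{-2}\psi(-t\Lambda(v))\ge c\min\{\Lambda(v)^2/d^2,\ \Lambda(v)/d\}.$$
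This is at least $c\Lambda(v)/d^{3/2}$ when $\Lambda(v)\ge\sqrt d$. Lemma 8 gives the same bound when $\Lambda(v)\le\sqrt d$. An equal mixture of the two quantizers proves $\Pi_1\le Cd^{3/2}$. □

### A.4 The Superpolynomial Lower Bound

**A three-armed template.** All our lower bounds use the following construction. Given a base law $P_0$ and a finite set $H$ of natural parameters, write $\theta=(t,v)\in\mathbb R\times\mathbb R^d$ and set
$$V_1\theta=v,\qquad V_2\theta=\gamma te_1,\qquad V_3\theta=-\gamma te_1,\qquad\theta^*=(1,0).$$
Let $\Theta$ be $\{\theta^*\}\cup(\{-1\}\times H)$ or its convex hull. The mean reward increases strictly along $e_1$. So arm 2 is uniquely best at $\theta^*$, and arm 3 beats it whenever $t<0$. The divergences of arms 2 and 3 vanish as $\gamma\to0$. Taking $\pi$ uniform on $\{-1\}\times H$ gives
$$\frac1{\mathcal H_b}\le\sup_Q\frac1{|H|}\sum_{v\in H}D^Q(v)+o_\gamma(1),\qquad\frac1{\mathcal H_\infty}\ge\min_{(t,v)\in\mathrm{Alt}(2)}\Lambda(v),\tag{6}$$
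where $\Lambda$ and $D^Q$ refer to arm 1.

To increase $d$, append independent uniform signs whose natural parameters are fixed at zero. This preserves (2), because both $\Lambda$ and the variance are additive. Conditioning on the extra signs shows that it also preserves (6).

**The contribution of one cell.** We use the notation of Section 5, with $n$ odd and large. Expectations over the cube are uniform. The set $\{s=0\}$ has probability at least $n^{-1/2}$, so
$$e^{-\beta s}\le\omega\le\sqrt n.\tag{7}$$

**Lemma 10.** *Let $A\subset\{\pm1\}^n$, and let $U$ be the set of $u$ such that $|\langle u,y\rangle|\neq1$ for all $y\in A$. Then $|A||U|\le e^{-c_0n}4^n$ for an absolute constant $c_0>0$.*

*Proof.* Let $k=(n-1)/2$. We use the following case of the Frankl–Rödl theorem (see Keevash & Long, 2014, Theorem 7). Suppose $n/8\le l\le k-n/8$, and let $\mathcal F,\mathcal G$ be families of $k$-subsets of $[n]$ with $|F\cap G|\ne l$ for all $F\in\mathcal F$, $G\in\mathcal G$. Then $|\mathcal F||\mathcal G|\le(1-c)^n\binom nk^2$.

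For $x$ in the cube, let $A_x$ and $U_x$ be the points of $A$ and $U$ at Hamming distance $k$ from $x$. Identify each such point with the set of coordinates where it differs from $x$. Choose $l$ so that $2(k-l)$ is the even number among $(n\pm1)/2$. An intersection of size $l$ would give $|\langle u,y\rangle|=1$. Hence $|A_x||U_x|\le(1-c)^n4^n$.

Since $U=-U$ and $n$ is odd, half the pairs in $A\times U$ are at even distance. For uniform $x$, a pair at distance $2j$ lies in $A_x\times U_x$ with probability
$$2^{-n}\binom{2j}j\binom{n-2j}{k-j}\ge(n+1)^{-2},$$
because both binomial coefficients are central. Averaging over $x$ gives $|A||U|\le2(n+1)^2(1-c)^n4^n$. □

**Lemma 11.** *Let $A\subset\{\pm1\}^n$ have density $p>0$, and let $q(u)=\mathbb E_y[\mathbf 1_A(y)\omega(uy)]$. For every $\beta\ge0$,*
$$\mathbb E_u\Big[p\,\psi\Big(\log\frac{q(u)}p\Big)\Big]\le\frac C{n^2}+\beta(n+1)e^{-c_0n}.$$

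*Proof.* Let $f_k$ be the degree-$k$ part of the Fourier expansion of $\mathbf 1_A$. By symmetry, all degree-$k$ Fourier coefficients of $\omega$ have a common value $\omega_k$. Then
$$q-p=\sum_{k\ge1}\omega_kf_k.$$

*Step 1: the multipliers.* Since $\omega$ is even, $\omega_k=0$ for odd $k$. Parseval's identity and (7) give $\binom nk\omega_k^2\le\mathbb E\omega^2\le\sqrt n$. Consequently $|\omega_{n-3}|\le C/n$, and $\omega_k^2\le Cn^{-7/2}$ for $4\le k\le n-4$.

It remains to treat $k=2$ and $k=n-1$. Let $S=|\sum_iz_i|$ with $z$ drawn from the density $\omega$. Since $\omega$ is nonincreasing in $S$, we have $1\le\mathbb ES^2\le n$. Hence
$$|\omega_2|=\frac{|\mathbb ES^2-n|}{n(n-1)}\le\frac1n.$$
Next, $\sum_i\prod_{j\ne i}z_j=(\sum_iz_i)\prod_jz_j$. This equals $(-1)^{(S-1)/2}S$ up to a sign depending only on $n$. The probabilities of $S=1,3,\dots,n$ are nonincreasing, so the law of $S$ is a mixture of uniform laws on sets $\{1,3,\dots,2j-1\}$. Under each of these, $(-1)^{(S-1)/2}S$ has mean $\pm1$. Hence $|\omega_{n-1}|\le1/n$.

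*Step 2: concentration of $q$.* The hypercontractive inequality and its dual (O'Donnell, 2014, Chapter 9) give
$$\|f_k\|_4\le3^{k/2}\|f_k\|_2\le3^k\|\mathbf 1_A\|_{4/3}=3^kp^{3/4}.$$
Multiplication by $\prod_iy_i$ exchanges degrees $k$ and $n-k$ and preserves norms. So the same bound holds for $f_{n-k}$.

Write $q-p=F_1+F_2$, where $F_1$ collects the degrees $2$, $n-3$ and $n-1$. Step 1 yields
$$\mathbb E(q-p)^2\le\frac{Cp}{n^2},\qquad\mathbb EF_1^4\le\frac{Cp^3}{n^4},\qquad\mathbb EF_2^2\le\frac{Cp}{n^{7/2}}.$$
Markov's inequality, applied to $|F_1|>p/4$ and $|F_2|>p/4$, gives
$$\Pr_u(q<p/2)\le\frac C{p\,n^{7/2}}.$$

*Step 3: three cases.* If $q<p/2$, the integrand is at most $p\log(p/q)$.

- The points with $q\ge p/2$ contribute at most $C/n^2$, by (5).
- If $q<p/2$ and $u\notin U$, some $y\in A$ has $s(uy)=0$. Then $q\ge2^{-n}$ by (7). These points contribute at most $pn\cdot C/(pn^{7/2})\le C/n^2$.
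- If $q<p/2$ and $u\in U$, then (7) gives $q\ge pe^{-\beta(n+1)}$. By Lemma 10, these points contribute at most $\beta(n+1)e^{-c_0n}$. □

**Proof of Theorem 5(b).** Let $n$ be the largest odd integer with $1+\binom n2\le d$, and pad the family of Section 5 to dimension $d$.

*Tail constant.* Any $\langle v,T(Y)\rangle$ has the form $\mathbf 1\{Y\ne0\}f(Y)$ with $\deg f\le2$. For $\rho\le1/3$, its variance is at least $\frac23\rho\,\mathbb Ef^2$. Also $\Lambda(v)\le\rho\,\mathbb E\psi(f)$. Hypercontractivity gives $\|f\|_k\le(k-1)\|f\|_2$ for $k\ge2$, so
$$\mathbb E\psi(f)\le\tfrac12\mathbb Ef^2+\sum_{k\ge3}(e\|f\|_2)^k\le\tfrac23\mathbb Ef^2\qquad\text{when }\|f\|_2\le c.$$
Thus $P_0$ satisfies (2) with constant $C_1/\rho$, where $C_1$ is absolute. Tilting along $e_1$ only changes $\rho$. Set $\rho=2C_1/\kappa_0\le1/4$. For small $\gamma$, all three arms then satisfy (2) with constant $\kappa_0$.

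*Alternatives.* Let $R=B_0/\rho=\kappa_0B_0/(2C_1)$. With suitable constants in the theorem, $8\le R\le e^{c_0n/2}$. Since $\mathbb Es=1$,
$$-\mathbb E\log\omega=\beta+\log\mathbb Ee^{-\beta s}\ge\beta-\log n.$$
The left side is continuous in $\beta$ and vanishes at $\beta=0$. Choose $\beta\le R+\log n$ at which it equals $R$.

Define $v_u$ by $\langle v_u,T(y)\rangle=\log\omega(uy)$ for $y\ne0$. Then $\phi(v_u)=0$, and the first coordinate of $v_u$ is $-R$. Use the template with $H=\{v_u\}$ and with $\Theta$ the convex hull.

*Full feedback.* A point $(t,v)\in\Theta$ places total weight $\alpha=(1-t)/2$ on the vertices $(-1,v_u)$. We have $\mathbb E_{P_0}T=\rho e_1$. Convexity of $\phi$ and the atom at $0$ give
$$\Lambda(v)=\phi(v)+\rho\alpha R,\qquad-2\rho\le\log(1-\rho)\le\phi(v)\le0.$$
In particular $B\le\rho R=B_0$ for small $\gamma$.

Arm 1 has mean reward $1-(1-\rho)e^{-\phi(v)}\le\rho$, so arm 2 is optimal whenever $t\ge0$. Hence $\alpha\ge1/2$ on $\mathrm{Alt}(2)$, and
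$$1/\mathcal H_\infty\ge\rho(R/2-2)\ge\rho R/4.$$

*Quantized feedback.* Giving the point $0$ its own cell can only increase $D^Q$. That cell contributes nothing to the first sum in (4), because $\phi(v_u)=0$. There are at most $2^b$ other cells, and each contributes $\rho$ times the quantity in Lemma 11. Since $\beta\le e^{c_0n/2}+\log n$, (6) gives
$$1/\mathcal H_b\le C\rho\,2^b/n^2$$
for small $\gamma$. Therefore $\Pi_b\ge c\,2^{-b}n^2R\ge c\,2^{-b}d\kappa_0B_0$. □

### A.5 Lower Bounds on the Number of Bits

Both examples use the template with finite $\Theta$.

**Dimension.** Let $P_0$ be uniform on $[-\frac12,\frac12]^d$, with $T(y)=y$ and $H=\{\pm\beta e_i:i\le d\}$. The family is log-concave, so $\kappa\le C$. On $H$, the function $\Lambda$ has a common value $\Lambda_\beta\le\beta/2$, which tends to infinity with $\beta$.

Fix $\zeta\in(0,1)$ and a cell $A$ of volume $p$. Let $w_i$ be the distance between the conditional quantiles of $Y_i$ given $A$ at levels $\zeta/(2d)$ and $1-\zeta/(2d)$. The box bounded by these quantiles contains at least a $1-\zeta$ fraction of $A$, so $\prod_iw_i\ge(1-\zeta)p$. Moreover,
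$$\mathcal L_{\beta e_i}(A)+\mathcal L_{-\beta e_i}(A)=p\log\big(\mathbb E[e^{\beta Y_i}\mid A]\,\mathbb E[e^{-\beta Y_i}\mid A]\big)\ge p\Big(\beta w_i-2\log\frac{2d}\zeta\Big).$$
Apply the arithmetic–geometric mean inequality to the $w_i$, and use $\sum_Ap^{1+1/d}\ge2^{-b/d}$. For every $Q$, the total loss averaged over $H$ is at least
$$\frac\beta2\big((1-\zeta)2^{-b}\big)^{1/d}-\log\frac{2d}\zeta.$$
In (6), let $\gamma\to0$, then $\beta\to\infty$, then $\zeta\to0$. This gives $\sup\Pi_b\ge1/(1-2^{-b/d})$. For $b=1$ the bound is at least $d/\log2$, which completes Theorem 7.

**Tails.** We use a multiscale law of the kind found in Pensia et al. (2023). Let $I=\lfloor\log_4\kappa_0\rfloor\ge5$. Let $T$ take each of the values $\pm2^j$ with probability $4^{-j}/2$ for $1\le j\le I$, and the value $0$ otherwise. Its variance is $I$.

For small $\gamma$, every arm has $|X_k|\le2^{I+1}$ and variance at least 4. Thus $\operatorname{Var}(vX_k)\le4^{-I}$ implies $|vX_k|\le1$. Since $\psi(x)\le x^2$ on $[-1,1]$, we get $\kappa\le4^I\le\kappa_0$.

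Under $P_0$ we have $\Pr(|T|>x)\le2/x^2$. Integrating this bound gives $\mathbb E|T|\mathbf 1_A\le3\sqrt p$ for every event $A$ of probability $p$. Take $H=\{v\}$ with $v>0$ so small that
$$\Lambda(v)\ge v^2I/4,\qquad e^g\ge\tfrac12,\qquad|e^g-1|\le2v(|T|+1).$$
Every cell then has $|q-p|\le8v\sqrt p$. By (5), it contributes at most $64v^2$ to $D^Q(v)$. Now (6) gives $\Pi_b\ge c\,2^{-b}I$ for small $\gamma$. Padding to dimension $d$ completes Theorem 6(b). □

### A.6 Correctness and Stopping Time

We prove Proposition 4. Every $\lambda\in\mathrm{Alt}(a^*)$ changes the law of some arm, so $\mathcal H_\infty(\theta^*)<\infty$ by compactness. By Theorem 5(a), $\mathcal H:=\mathcal H_b(\theta^*)$ is finite too.

**Lower bound.** Assume $\mathbb E\tau<\infty$. The chain rule and data processing, as in Kaufmann et al. (2016, Lemma 1), give
$$\mathbb E\sum_{t\le\tau}D_{a_t}^{Q_t}(\theta^*,\lambda)\ge\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}$$
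whenever $a^*$ is suboptimal under $\lambda$. Dominated convergence extends this to $\mathrm{Alt}(a^*)$. Integrating against the minimizing $\pi$ in (1) proves the bound.

**Correctness.** Suppose $\lambda$ is the true parameter and $\hat a$ is suboptimal. Given the exploration phase, $\prod_sp_{\hat\theta}(G_s)/p_\lambda(G_s)$ is a nonnegative martingale with mean one. By Ville's inequality, epoch $r$ returns $\hat a$ with probability at most $\delta e^{-r}$. These probabilities sum to less than $\delta$.

**Exploration.** The function
$$\theta\mapsto\sum_{k,i}2^{-i}\big|P_{V_k\theta}(T\in A_i)-P_{V_k\theta^*}(T\in A_i)\big|$$
is continuous and vanishes only when $V_k\theta=V_k\theta^*$ for all $k$. At $\hat\theta$ it is at most $K2^{-N}$ plus $2K$ times the largest error of a frequency $\hat p_{k,i}$. Fix $r_0>0$. By compactness and Hoeffding's inequality, the event
$$\mathcal E=\{\max_k|V_k(\hat\theta-\theta^*)|\le r_0\}$$
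fails with probability exponentially small in $N$, hence $o(L^{-2})$.

**Uniformity over quantizers.** Fix an arm, let $\eta^*=V_k\theta^*$, and choose a polytope $\Xi\subset\mathcal N$ whose interior contains $V_k\Theta$. The log-likelihood ratio of $\eta$ against $\eta^*$ for a message $G$ is $F_G(\eta)-\phi(\eta)+\phi(\eta^*)$, where
$$F_G(\eta)=\log\mathbb E_{\theta^*}\big[e^{\langle\eta-\eta^*,T\rangle}\mid G\big].$$
This function is convex. On $\Xi$ it is at least $\langle\eta-\eta^*,\mathbb E_{\theta^*}[T\mid G]\rangle$ and at most its maximum over the vertices. Since $\mathbb E_{\theta^*}e^{F_G(\eta)}$ does not depend on $Q$, the second moment of $\sup_\Xi|F_G|$ is bounded uniformly in $Q$. By convexity, the same holds for the Lipschitz constant of $F_G$ on $V_k\Theta$.

Let $Z(\lambda)=\log(p_{\hat\theta}(G)/p_\lambda(G))$. These moment bounds have two consequences.

First, a finite net of $\Theta$ and Chebyshev's inequality give a weak law of large numbers for $Z(\lambda)$. It holds simultaneously for all $\lambda$, uniformly in $\nu$ and $\hat\theta$.

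Second, Cauchy–Schwarz gives
$$|\mathbb E_{\hat\theta}Z-\mathbb E_{\theta^*}Z|^2\le\chi^2(P_{V_k\hat\theta}\|P_{V_k\theta^*})\,\mathbb E_{\theta^*}Z^2.$$
Together with the Lipschitz bound, this shows that on $\mathcal E$ the quantities $D_k^Q(\hat\theta,\lambda)$, $\mathbb E_{\theta^*}Z(\lambda)$ and $D_k^Q(\theta^*,\lambda)$ differ by $o(1)$ as $r_0\to0$, uniformly in $k,Q,\lambda$. Hence, on $\mathcal E$, we have $\hat a=a^*$ for small $r_0$ and $\mathcal H_b(\hat\theta)=\mathcal H+o(1)$. The drift in Step 4 is at least $1/\mathcal H-1/L-o(1)$ for every alternative.

**Stopping time.** Fix $\zeta\in(0,1/2)$ and take $r_0$ small. As $L\to\infty$, Step 4 succeeds within $(1+\zeta)L\mathcal H$ rounds with probability $1-o(1)$. It lasts at most $3L\mathcal H$ rounds on $\mathcal E$ and at most $L^2$ rounds otherwise. Exploration takes $KN^2=o(L)$ rounds.

An epoch therefore has expected length at most $(1+\zeta+o(1))L\mathcal H$ and fails to stop with probability $o(1)$. Summing over the independent epochs and letting $\zeta\to0$ completes the proof. □

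## B AUXILIARY RESULTS

**Lemma 12.** *In the notation of Appendix A.1, let $S=\bigcup_{j\le J}S_j$. Then:*

*(i) $\mathbb E[\mathbf 1_S\min\{a\hat g^2,|\hat g|\}]\ge\frac1{32}\min\{a,\kappa^{-1/2}\}$.*

*(ii) Every event $A$ of probability $p$ satisfies $\mathcal L_v(A)\le1536\,\kappa\sqrt p\,\Lambda(v)$.*

*Proof.* Let $Z$ be a linear function of $X$ with unit variance, and let $t=\kappa^{-1/2}$. By (2), $\mathbb E\cosh(tZ)\le e^{t^2}\le1+2t^2$, so $\mathbb EZ^4\le48\kappa$.

Any affine function $f$ of $X$ with $\mathbb Ef^2=1$ has the form $\alpha_0+\alpha_1Z$ with $\alpha_0^2+\alpha_1^2=1$. Therefore
$$\mathbb Ef^4\le(1+\sqrt{48\kappa})^2\le64\kappa,\qquad\mathbb Ee^{|f|/\sqrt\kappa}\le2e^2\le16.\tag{8}$$
This applies to $\hat g$ and to each coordinate of $\tilde X$. In particular, $\mathbb E\hat g^2|\tilde X|^2\le64\kappa\bar d$.

(i) It follows that each of the events $\{|\hat g|>16\sqrt\kappa\}$ and $S^c$ contributes at most $1/4$ to $\mathbb E\hat g^2=1$. Outside them,
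$$\min\{a\hat g^2,|\hat g|\}\ge\hat g^2\min\{a,1/(16\sqrt\kappa)\}.$$
Taking expectations proves (i).

(ii) By (i), (5) and $\Lambda(v)=\mathbb E\psi(g)$,
$$\Lambda(v)\ge\frac a{96}\min\{a,\kappa^{-1/2}\}.\tag{9}$$
Suppose first that $2a\sqrt\kappa\le1$. The power series of $\psi$ gives $\psi(g)\le4a^2\kappa\,e^{|\hat g|/(2\sqrt\kappa)}$. By Cauchy–Schwarz, (8) and (9),
$$\mathcal L_v(A)\le\mathbb E[\psi(g)\mathbf 1_A]\le16a^2\kappa\sqrt p\le1536\,\kappa\sqrt p\,\Lambda(v).$$
Otherwise, (9) gives $\Lambda(v)\ge a/(192\sqrt\kappa)$, and
$$\mathcal L_v(A)\le p\log(1/p)+a\sqrt p\le(1+a)\sqrt p\le3a\sqrt{\kappa p}\le576\,\kappa\sqrt p\,\Lambda(v).\qquad\square$$

**Lemma 13 (A standard covering bound).** *For $0<\gamma\le1$, a compact convex set $\Omega\subset\mathbb R^d$ is covered by at most $(6/\gamma)^d$ translates of $\gamma\Omega$.*

*Proof.* Working in the affine hull, we may assume that $\Omega$ has positive volume. The average of $|\Omega\cap(2x-\Omega)|$ over $x\in\Omega$ is $2^{-d}|\Omega|$. After a translation, the symmetric body $\Omega'=\Omega\cap(-\Omega)$ therefore has volume at least $2^{-d}|\Omega|$.

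Take a maximal packing of translates $z_i+\frac\gamma2\Omega'$ with $z_i\in\Omega$. They lie in $(1+\frac\gamma2)\Omega$, so there are at most $(6/\gamma)^d$ of them. By maximality, the sets $z_i+\gamma\Omega'$ cover $\Omega$. □

## C LIMITATIONS AND FUTURE WORK

The price is defined for exact identification in the limit $\delta\to0$. The upper bounds use general query sets rather than thresholds alone, and we do not claim that (1) can be solved efficiently.

Two gaps remain. When $B$ is unrestricted and $\kappa$ is bounded, we place the worst-case price of one bit between $e^{c\sqrt d}$ and $e^{Cd}$. For log-concave families, we place it between $d$ and $Cd^{3/2}$. We expect the lower bound to be closer to the truth in both cases, but have not proved this.
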